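# The Linear Minimax Risk for a Mixture Component over Besov Classes with Support of Bounded Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the $L_p$ risk of estimating one component of a mixture with known, varying proportions. All components lie in a sufficiently large ball of $B^s_{r,q}$, $s>1/r$, and have supports of Lebesgue measure at most $A$. For every weight matrix we prove a lower bound for all linear estimators. For a fixed number $m$ of components, a sum of at most $m$ wavelet estimators attains it up to a constant, except possibly when $p(s+1)=2$ and $q>r$. If $p(s+1)<2$, the bound contains a Lorentz norm of order $p(s+1)$ that is absent from the unrestricted minimax risk. In this range there are two-component mixtures for which no linear estimator is uniformly consistent, even on Hölder balls, while a trimmed wavelet estimator converges at a polynomial rate.

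## I. INTRODUCTION

Let $X_1,\dots,X_n$ be independent, and let $X_i$ have density
$$g_i=\sum_{k=1}^m\omega_k(i)f_k .$$
The $n\times m$ matrix $W=(\omega_k(i))$ is known and nonnegative, and its rows sum to one. The components belong to the class $\mathcal B=B^s_{r,q}(A,L)$ of densities with Besov norm at most $L$ and $|\operatorname{supp}f|\le A$. We estimate $f_l$ for a fixed $l$, and write $e$ for the $l$-th unit vector of $\mathbb R^m$.

If $W$ has rank $m$, let $a_l$ minimize $\kappa=\langle a_l,a_l\rangle_n=n^{-1}\sum_i a_l(i)^2$ subject to $W^\top a_l=ne$. With $K_J$ a wavelet projection kernel, the paper [1] considers
$$\hat f_J=\frac1n\sum_i a_l(i)K_J(\cdot,X_i).\tag{1}$$
For $s>1/r$ it states the bound
$$E\|\hat f_J-f_l\|_p^p\lesssim n^{-s'p/(2s'+1)}(\kappa^{p/2}+1),\qquad s'=s-(1/r-1/p)_+ .$$

We briefly recall related work. The weights $a_l$ go back to Maiboroda [2]. Pokhyl'ko [3] and Prakasa Rao [4] gave upper bounds for wavelet estimators. Autin and Pouet [5] studied how the weights affect minimax testing. Fan, Ke and Shi [6] obtained matching bounds for integrated squared error, and in their setting a kernel estimator with the least squares weights is rate optimal.

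For i.i.d. data on a fixed interval, linear estimators are rate optimal when $r\ge p$ and can be suboptimal when $r<p$; see Donoho et al. [7]. Without any support restriction, the minimax rate itself can deteriorate for small $p$ [8], [9].

We ask how far the bound of [1] can be improved by any linear estimator. One might expect the rate $(\kappa/n)^{s'/(2s'+1)}$ after retuning $J$. Put
$$\tau=p(s+1).$$
For $\tau<2$ and two components, we show that the best possible bound in terms of $n$ and $\kappa>2$ is instead
$$\min\Big\{1,\ (\kappa/n)^{\frac{s}{2s+1}}+\big(\kappa^{1/2}n^{1/\tau-1}\big)^{\frac{s}{s+1-1/p}}\Big\}.$$
A simple nonlinear step removes the last term. The conditions $\tau<2$ and $s>1/r$ force $r>p$, so this gap lies in the zone where linear estimators are optimal for i.i.d. data. To our knowledge it has not been observed before. It follows from a formula for the linear minimax risk of each matrix $W$, valid for fixed $m$ unless $\tau=2$ and $q>r$.

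We read $|\operatorname{supp}f|$ as Lebesgue measure. The proof in [1] counts $O(2^J)$ coefficients, which corresponds to the narrower class of supports contained in an interval of length $A$. We treat that class too. There the extra term disappears for fixed $m$, but for $p=1$ a polynomial gap returns when $m$ grows.

Section II contains definitions and tools. Section III contains the estimators, the results and their proofs.

## II. PRELIMINARIES ON WAVELETS AND SEQUENCES

Throughout, $1\le p<\infty$, $1\le r,q\le\infty$ and $s>1/r$. We write $\|\cdot\|_p$ for norms of functions and $|\cdot|_p$ for norms of sequences.

**Definition 2.1.** Let $d=\lfloor s\rfloor+1$ and $\Omega_r(f,h)=\sup_{|y|\le h}\|\Delta_y^df\|_r$. We use the Besov norm
$$\|f\|_{B^s_{r,q}}=\|f\|_r+\big|\big(2^{ts}\Omega_r(f,2^{-t})\big)_{t\ge0}\big|_q .$$
Any equivalent translation invariant norm, such as that of [1], would do. Since $s>1/r$, the members of $\mathcal B$ are continuous and uniformly bounded.

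**Condition (I).** The class $\mathcal B$ contains a density $f^\circ$ of norm less than $L$, supported in an interval of length less than $A$.

This holds for large $L$ and is assumed throughout. Let $\phi$ be a compactly supported Daubechies scaling function of regularity greater than $s$. Put
$$K_j(x,y)=2^j\sum_\nu\phi(2^jx-\nu)\phi(2^jy-\nu),$$
and let $P_j$ be the corresponding projection. Constants in $\lesssim$ depend only on $s,p,q,r,A,L,\phi,f^\circ$. Those in $\lesssim_m$ may also depend on $m$.

**Definition 2.2.** For $b\in\mathbb R^n$, let $b_1^*\ge b_2^*\ge\cdots$ be the ordered values $|b_i|$, followed by zeros. Put
$$\theta=\frac1{s+1},\qquad \frac1w=\theta\Big(\frac1r-\frac1q\Big)_+,\qquad z_u(b)=2^{u\theta}(b^*_{2^u})^p,$$
$$|b|_*=\big|(z_u(b))_{u\ge0}\big|_w^{1/p}.$$
Here $1<w\le\infty$. The functional $|\cdot|_*$ is a quasi-norm of the Lorentz space $\ell_{\tau,pw}$, which is weak $\ell_\tau$ when $q\le r$.

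We also use the standard device of slowly varying majorants. The *$\epsilon$-envelope* of a nonnegative sequence $(\alpha_t)_{t\ge0}$ is
$$\max\Big\{2^{-\epsilon t},\ \sup_{t'}2^{-\epsilon|t-t'|}\alpha_{t'}\Big\}.$$
It dominates $\alpha$, and its consecutive ratios lie in $[2^{-\epsilon},2^\epsilon]$. For $1\le\sigma\le\infty$, its $\ell_\sigma$ norm is at most $C_\epsilon(1+|\alpha|_\sigma)$.

**Lemma 2.3.**

(a) For $f\in\mathcal B$, $\|P_jf-f\|_p\lesssim2^{-js'}$.

(b) If $G=\sum_{t\ge0}G_t$ is a finite sum of smooth functions with $\|G_t\|_r+2^{-td}\|G_t^{(d)}\|_r\le2^{-ts}\gamma_t$, then $\|G\|_{B^s_{r,q}}\lesssim|\gamma|_q$.

*Proof:* By the approximation theorem in [10], part (a) follows if $\mathcal B$ is bounded in $B^{s'}_{p,\infty}$. For $r\le p$ this is the Besov embedding. For $r>p$ use Hölder's inequality, since $\Delta_y^df$ vanishes off a set of measure $(d+1)A$.

Part (b) follows from $\Omega_r(G_t,2^{-u})\lesssim\min(1,2^{(t-u)d})2^{-ts}\gamma_t$ and Young's inequality. ∎

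Let $\eta_i$ be independent, equal to $\pm1$ with probability $x/2$ each and to $0$ otherwise. Put
$$S(b,x)=E\Big|\sum_i\eta_ib_i\Big|^p .$$
This is convex in $b$. The next lemma is an elementary case of known rearrangement inequalities [11].

**Lemma 2.4.** For $0<c\le1$ there is $c'>0$ such that, for every integer $k\ge1$,
$$S(b,c/k)^{1/p}\ge c'\Big[\frac1k\sum_{i\le k}b_i^*+\Big(\frac1k\sum_{i>k}b_i^{*2}\Big)^{1/2}\Big]\ge c'b_k^* .$$

*Proof:* It suffices to take $p=1$. Removing terms cannot increase $S$. Keep the $k$ largest, and consider the event that exactly one of their $\eta_i$ is nonzero. With $x=c/k$, this gives
$$S\ge x(1-x)^{k-1}\sum_{i\le k}b_i^*\ge\frac x3\sum_{i\le k}b_i^* .$$
Let $Z$ be the sum of the other terms and $\sigma^2=EZ^2$. If $\sigma\le b_k^*$, we are done. Otherwise $EZ^4\le3\sigma^4+b_k^{*2}\sigma^2\le4\sigma^4$, and Hölder's inequality gives $E|Z|\ge\sigma/2$. ∎

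## III. ESTIMATORS AND RESULTS

An estimator is *linear* if $\hat f=\sum_iT_i(X_i)$ for Borel maps $T_i:\mathbb R\to L_p(\mathbb R)$. These maps may depend on $W$ and on all parameters of the class. Put
$$R(\hat f)=\sup_{f_1,\dots,f_m\in\mathcal B}\big(E\|\hat f-f_l\|_p^p\big)^{1/p}.$$
Let $R_{\rm lin}(W)$ and $R_{\rm all}(W)$ be its infima over linear estimators and over all estimators. Define
$$N_j(b)=2^{j/2}|b|_2+\mathbf 1_{\{\tau<2\}}\,2^{j(1-1/p)}|b|_*,$$
$$\varepsilon(W)=\sup_{j\ge0}\ \min_{b\in\mathbb R^n}\Big\{2^{-js'}|W^\top b-e|_1+N_j(b)\Big\}.$$
Let $\varepsilon_0(W)$ be the same quantity without the term containing $|b|_*$. Both lie in $(0,1]$. No rank condition on $W$ is needed.

**Theorem 3.1. (Lower bound for linear estimators)** For every $n$, $m$ and $W$,
$$R_{\rm lin}(W)\gtrsim\varepsilon(W).$$

*Proof:* Fix $j$ and a linear estimator with risk $R<\infty$. We extract one vector $b$ from the estimator and bound the terms of $\varepsilon(W)$ by $R$. Steps 1 and 2 adapt the bias and variance argument for linear estimators in [7]. Step 3 uses many small scattered bumps, as do the lower bounds in [8], [9].

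Taking all components equal and using independence shows that $\int\|T_i(z)\|_pf(z)\,dz<\infty$ for every $f\in\mathcal B$. Write $T_i[g]=\int T_i(z)g(z)\,dz$.

Let $\pi$ be the density of $\sum_{t\ge1}2^{-t}U_t$, with $U_t$ independent and uniform on $[0,1]$. This is Rvachev's function, rescaled. It is $C^\infty$ and supported in $[0,1]$. Conditioning on $U_1,\dots,U_t$ shows that $\pi$ is an average of translates of $2^t\pi(2^t\cdot)$, all supported in $[0,1]$.

Choose a dyadic $h_0\le1$ such that $f^\circ$ is bounded below by a positive constant on an interval of length $2h_0$. Put $h=h_02^{-j}$ and divide that interval into $2^j$ *cells* $[y,y+2h)$. Take $2n$ translates of $f^\circ$ with disjoint supports, called *copies*, each with its translated cells. For each cell put
$$\pi_y^+=h^{-1}\pi\big((\cdot-y)/h\big),\qquad\pi_y^-=\pi_y^+(\cdot-h),$$
$$\psi_y=\tfrac12(\pi_y^+-\pi_y^-),\qquad\chi_y=\mathbf 1_{[y,y+h)}-\mathbf 1_{[y+h,y+2h)} .$$
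Then $\langle\psi_y,\chi_y\rangle=1$, and Hölder's inequality gives
$$\|g\|_p^p\gtrsim2^{j(p-1)}\sum_y|\langle g,\chi_y\rangle|^p.\tag{2}$$
Define $b_i$ as the average of $\langle T_i[\psi_y],\chi_y\rangle$ over all cells of all copies.

*Step 1: the bias.* Take a copy $f^*$, a set $Y$ of $Q\in\{1,2^j\}$ of its cells, signs $\zeta_y$, and $v\in[-1,1]^m$. Set
$$f_k=f^*+\lambda v_k\sum_{y\in Y}\zeta_y\psi_y,\qquad\lambda=c\,2^{-j(s+1)}(Q2^{-j})^{-1/r}.\tag{3}$$
The perturbation has integral zero and does not enlarge the support. Its sup norm and Besov norm are $O(c)$. Hence $f_k\in\mathcal B$ for small $c$.

Subtracting the bias at $v=0$ from the bias at $v$ gives
$$\Big\|\lambda\sum_{y\in Y}\zeta_y\Big(\sum_i(Wv)_iT_i[\psi_y]-v_l\psi_y\Big)\Big\|_p\le2R .$$
Pair this function with $\sum_{y\in Y}\zeta_y\chi_y$, and average over the signs, the copy and $Y$. We obtain
$$\lambda Q\,|v^\top(W^\top b-e)|\le2R(2hQ)^{1-1/p}.$$
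Take $Q=2^j$ if $r\ge p$ and $Q=1$ otherwise. Maximizing over $v$ gives
$$2^{-js'}|W^\top b-e|_1\lesssim R.\tag{4}$$

*Step 2: the Euclidean norm.* Suppose that $\mu^\pm$ are densities and that $g_i\ge\frac x2(\mu^++\mu^-)$ for all $i$ in a set $H$. Then
$$E|\langle\hat f-f_l,\chi_y\rangle|^p\ge S\big((\beta_i)_{i\in H},x\big),\qquad\beta_i=\big\langle T_i[\tfrac12(\mu^+-\mu^-)],\chi_y\big\rangle.\tag{5}$$
Indeed, for $i\in H$ draw $X_i$ from $\mu^\pm$ when $\eta_i=\pm1$, and from the remaining part of $g_i$ when $\eta_i=0$. Given $\eta$, the mean of $\langle\hat f-f_l,\chi_y\rangle$ is $\sum\eta_i\beta_i$ plus a function of $(|\eta_i|)$. Jensen's inequality and the symmetry $\eta\mapsto-\eta$ give (5).

Now let all components equal one copy. In each of its cells, (5) applies with $\mu^\pm=\pi_y^\pm$ and $x=c2^{-j}$. Use (2), average over the copies, and use the convexity of $S$. This gives
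$$R^p\gtrsim2^{jp}S(b,c2^{-j}).$$
Let $b'$ be $b$ with its $2^j$ entries of largest modulus set to zero. By Lemma 2.4,
$$|b-b'|_1+2^{j/2}|b'|_2\lesssim R.\tag{6}$$
Since $|W^\top(b-b')|_1\le|b-b'|_1$, inequality (4) also holds for $b'$. This proves the theorem when $\tau\ge2$.

*Step 3: the Lorentz norm.* Let $\tau<2$, and let $U$ be the set of integers $u$ with $(s+1)j\le u\le\log_2n$. We claim that
$$2^{j(p-1)}\big|(z_u(b))_{u\in U}\big|_w\lesssim R^p.\tag{7}$$
Assume that $U$ is nonempty. By duality there are $\alpha_u\ge0$, $u\in U$, with sum one and
$$\sum_{u\in U}\alpha_u^{1-1/w}z_u(b)=\big|(z_u(b))_{u\in U}\big|_w .$$
If $q\le r$, take $\alpha$ concentrated at one index and use only that index below. If $q>r$, replace $\alpha$ by its $\theta$-envelope and use all $u\in U$. In both cases $2^{-u\theta}\le\alpha_u\le1$ for the indices used, and $\sum\alpha_u\lesssim1$.

For small constants $c_1\le h_0$ and $c_2$, put
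$$Q_u=\lfloor\alpha_u^{1-1/w}2^{u\theta}\rfloor,\qquad x_u=c_22^{-u}.$$
Let $2^{-t_u}$ be the largest power of two not exceeding $c_1\alpha_u^{1/w}2^{-u\theta}$. Then $1\le Q_u\le2^u$, $2^{-t_u}\le h$ and $Q_u2^{-t_u}\le c_1\alpha_u$. The numbers $\alpha_u^{1/w}2^{-u\theta}$ decrease geometrically because $w>1$. So each integer occurs boundedly many times among the $t_u$.

Choose $Q_u$ cells for each $u$, all distinct and uniformly at random. This is possible since $\sum Q_u\le2n$. In a cell $y$ assigned to $u$, let $\mu_y^\pm$ be random translates of $2^{t_u}\pi(2^{t_u}\cdot)$, supported in the two halves of the cell, with means $\pi_y^\pm$. Put
$$G_u=\frac{x_u}2\sum_{y\text{ assigned to }u}(\mu_y^++\mu_y^-),\qquad f=\Big(1-\sum_uQ_ux_u\Big)f^\circ+\sum_uG_u .$$

We check that $f\in\mathcal B$. The added support has measure at most $2c_1\sum\alpha_u$, so we can fix $c_1$ to make $|\operatorname{supp}f|\le A$. The added mass is at most $c_2\sum2^{-u(1-\theta)}\lesssim c_2$. Moreover,
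$$2^{t_us}\big(\|G_u\|_r+2^{-t_ud}\|G_u^{(d)}\|_r\big)\lesssim x_u2^{t_u(s+1)}\alpha_u^{1/r}\lesssim c_2\,\alpha_u^{1/\max(q,r)}.$$
The right side has $\ell_q$ norm $O(c_2)$ over the indices used. By Lemma 2.3(b), $f\in\mathcal B$ for small $c_2$.

Let all components equal $f$, and apply (2) and (5) to the chosen cells. For each chosen cell, the random vector $\beta$ in (5) has mean $b$. Averaging and Lemma 2.4 therefore give
$$R^p\gtrsim2^{j(p-1)}\sum_uQ_uS(b,x_u)\gtrsim2^{j(p-1)}\sum_u\alpha_u^{1-1/w}z_u(b).$$
This proves (7).

Finally, $z_u(b')\le z_u(b)$, and both vanish for $u>\log_2n$. For the indices below $U$,
$$\sum_{u<(s+1)j}z_u(b')\le|b'|_2^p\sum_{u<(s+1)j}2^{u(\theta-p/2)}\lesssim2^{j(1-p/2)}|b'|_2^p .$$
With (6) and (7), this yields $2^{j(1-1/p)}|b'|_*\lesssim R$, which completes the proof. ∎

We turn to the matching upper bound. Write
$$\hat f_{j,b}=\sum_ib_iK_j(\cdot,X_i),\qquad Z_j(b)=\hat f_{j,b}-E\hat f_{j,b}.$$
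Put $N_j^+=N_j$ for $p\le2$, and $N_j^+(b)=N_j(b)+2^{j(1-1/p)}|b|_p$ for $p>2$.

**Lemma 3.2. (Stochastic error)** If $\tau\ne2$ or $q\le r$, then $(E\|Z_j(b)\|_p^p)^{1/p}\lesssim_mN_j^+(b)$.

*Proof:* Constants in this proof may depend on $m$. Put $F=\sum_kf_k$, so that $g_i\le F$. Let $I_\nu$ be the supporting interval of $\phi(2^j\cdot-\nu)$, and set
$$x_\nu=\int_{I_\nu}F,\qquad\xi_\nu=\sum_ib_i\big[\phi(2^jX_i-\nu)-E\phi(2^jX_i-\nu)\big].$$
Then $x_\nu\lesssim2^{-j}$, $\sum x_\nu\lesssim1$, and
$$\|Z_j(b)\|_p^p\lesssim2^{j(p-1)}\sum_\nu|\xi_\nu|^p.$$
For $p>2$, Rosenthal's inequality gives $E|\xi_\nu|^p\lesssim x_\nu|b|_p^p+(x_\nu|b|_2^2)^{p/2}$. Summing proves the claim.

Let $p\le2$. For independent centered variables, $E|\sum Y_i|^p\le2\sum E|Y_i|^p$ [12]. Apply this to the $k$ largest weights and bound the other terms by their variance. We get $E|\xi_\nu|^p\lesssim\Phi(x_\nu)$, where
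$$\Phi(x)=\min_{k\ge0}\Big\{x\sum_{i\le k}b_i^{*p}+\Big(x\sum_{i>k}b_i^{*2}\Big)^{p/2}\Big\}.$$
This function is concave and nondecreasing, with $\Phi(0)=0$.

Extend $I_\nu$ to the right by $d2^{-j}$, and let $A_\nu$ be the measure of $\{F>0\}$ in the extended interval. Then $\sum A_\nu\lesssim1$. There are $O(2^j)$ indices with $2dA_\nu>2^{-j}$. They contribute $O(2^{j(1-p/2)}|b|_2^p)$ to $\sum\Phi(x_\nu)$, which gives the term $2^{j/2}|b|_2$. Indices with $A_\nu=0$ contribute nothing. Divide the rest into the sets
$$\Lambda_t=\{\nu:\ 2^{-t-1}<2dA_\nu\le2^{-t}\},\qquad t\ge j .$$
Put $\alpha_t=2^{-t}\#\Lambda_t$, with $\alpha_t=0$ for $t<j$, and $\gamma_t=2^{ts}\Omega_r(F,2^{-t})$. Then $|\alpha|_1+|\gamma|_q\lesssim1$.

Let $\nu\in\Lambda_t$ and $x\in I_\nu$. The set of $y\in[0,2^{-t}]$ for which one of $F(x+y),\dots,F(x+dy)$ is positive has measure at most $dA_\nu\le2^{-t-1}$. For every other $y$ we have $|\Delta_y^dF(x)|=F(x)$. Hence
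$$F(x)\le2^{t+1}\int_0^{2^{-t}}|\Delta_y^dF(x)|\,dy .$$
Integrate over $\{F>0\}\cap\bigcup_{\nu\in\Lambda_t}I_\nu$, a set of measure at most $\alpha_t$. Bounded overlap and Hölder's inequality give
$$\sum_{\nu\in\Lambda_t}x_\nu\lesssim\alpha_t^{1-1/r}2^{-ts}\gamma_t .$$

Replace $\alpha$ and $\gamma$ by their $\frac14$-envelopes, and put $\bar x_t=\alpha_t^{-1/r}\gamma_t2^{-t(s+1)}$. Then $\bar x_0\lesssim1$ and $\bar x_{t+1}\le2^{-1/2}\bar x_t$. The function $Q\Phi(M/Q)$ is nondecreasing in both $Q$ and $M$, so Jensen's inequality gives
$$\sum_{\nu\in\Lambda_t}\Phi(x_\nu)\lesssim2^t\alpha_t\Phi(\bar x_t)=\alpha_t^{1-\theta/r}\,\gamma_t^\theta\,\bar x_t^{-\theta}\Phi(\bar x_t).$$
We have $(1-\theta/r)+\theta/\max(q,r)+1/w=1$. Hölder's inequality and the geometric decrease of $\bar x_t$ now yield
$$\sum_t\sum_{\nu\in\Lambda_t}\Phi(x_\nu)\lesssim\big|\big(2^{u\theta}\Phi(2^{-u})\big)_{u\ge0}\big|_w.\tag{8}$$

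If $\tau<2$, then $p/2<\theta<1$. Taking $k=2^u-1$ and summing over dyadic blocks gives
$$2^{u\theta}\Phi(2^{-u})\le\sum_{u'<u}2^{-(u-u')(1-\theta)}z_{u'}(b)+\sum_{u'\ge u}2^{-(u'-u)(\theta-p/2)}z_{u'}(b).$$
By Young's inequality, (8) is $O(|b|_*^p)$.

If $\tau\ge2$, taking $k=0$ bounds the $u$-th term by $2^{u(\theta-p/2)}|b|_2^p$. Thus (8) is $O(|b|_2^p)$ when $\tau>2$ or $w=\infty$. This suffices because $p-1\le p/2$. ∎

**Theorem 3.3. (Upper bound for linear estimators)** Suppose that $\tau\ne2$ or $q\le r$. For every $W$, some sum of at most $m$ estimators of the form $\hat f_{j,b}$ has risk $\lesssim_m\varepsilon(W)$. Consequently
$$R_{\rm lin}(W)\asymp_m\varepsilon(W).$$

*Proof:* Put $\varepsilon=2\varepsilon(W)$, and call $e-W^\top b$ the *residual* of $b$. For every $j$ there is $b^j$ with
$$|e-W^\top b^j|_2\le\varepsilon2^{js'},\qquad N_j^+(b^j)\le\varepsilon .$$
For $p\le2$, take the minimizer $b$ in the definition of $\varepsilon(W)$. For $p>2$, also set its $2^j$ largest entries to zero. This changes $b$ by at most $2^{j/2}|b|_2$ in $\ell_1$, and leaves a vector of $\ell_p$ norm at most $2^{j(1/p-1/2)}|b|_2$.

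Using a different vector at every level could cost a logarithm. We reduce to $m$ levels by elimination, using only that the $N_j^+$ are quasi-norms, nondecreasing in $j$. Start from $c^0=0$, $\rho^0=e$ and $V_0=\{0\}$. For $t\ge1$ we construct levels $j_1>j_2>\cdots$, vectors $c^t$ with residuals $\rho^t$, and $t$-dimensional spaces $V_t\subset\mathbb R^m$ such that:

1. $\rho^t\perp V_t$, $|\rho^t|_2\le\varepsilon2^{j_ts'}$ and $N^+_{j_t}(c^t)\lesssim_m\varepsilon$;
2. every $v\in V_t$ with $|v|_2\le\varepsilon2^{j_ts'}$ equals $W^\top c$ for some $c$ with $N_{j_t}^+(c)\lesssim_m\varepsilon$.

If $|\rho^t|_2<2\varepsilon$, stop and put $M=t$. Otherwise let $j=j_{t+1}$ be the largest integer with $\delta:=\varepsilon2^{js'}\le|\rho^t|_2/2$. By property 1, $j<j_t$ when $t\ge1$.

By property 2, we can correct $b^j$ so as to remove the projection of its residual on $V_t$. This gives $\tilde b$ with $N_j^+(\tilde b)\lesssim_m\varepsilon$ and a residual $\tilde\rho\perp V_t$ of length at most $\delta$. The vector
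$$\rho^t-\tilde\rho=W^\top(\tilde b-c^t)$$
is orthogonal to $V_t$ and has length at least $\delta$. Adjoining it to $V_t$ therefore gives a space $V_{t+1}$ with property 2. Removing the projection of $\tilde\rho$ on $V_{t+1}$ in the same way gives $c^{t+1}$ with property 1. The process stops with $M\le m$, because $\rho^t\perp V_t$.

Define
$$\hat f=\sum_{t=1}^M\hat f_{j_t,\,c^t-c^{t-1}} .$$
Its stochastic error is $\lesssim_m\varepsilon$ by Lemma 3.2. Its bias satisfies
$$f_l-E\hat f=\sum_k\rho_k^Mf_k+\sum_{t=1}^M\sum_k(\rho_k^{t-1}-\rho_k^t)(f_k-P_{j_t}f_k).$$
The maximality of $j_t$ gives $|\rho^{t-1}|_2\le2^{1+s'}\varepsilon2^{j_ts'}$. By Lemma 2.3(a), the bias is $\lesssim_m\varepsilon$ in $L_p$. ∎

The Lorentz term is due to linearity alone. The *trimmed version* of an estimator $\hat f$ is
$$\tilde f=\hat f\,\mathbf 1\{|\hat f|>\lambda\},\qquad\lambda=\inf\big\{t\ge0:\ |\{|\hat f|>t\}|\le2A\big\}.$$

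**Theorem 3.4. (Nonlinear estimators)** Let $p\le2$.

(a) $R_{\rm all}(W)\lesssim_m\varepsilon_0(W)$. If $r\ge p$, then also $R_{\rm all}(W)\gtrsim\varepsilon_0(W)$.

(b) Let $W$ have rank $m$ and $\kappa\le n$. The trimmed version of (1), with $2^J\asymp(n/\kappa)^{1/(2s'+1)}$, has risk $\lesssim(\kappa/n)^{s'/(2s'+1)}$, uniformly in $m$.

*Proof:* Let $D=\operatorname{supp}f_l$ and $\hat D=\{|\hat f|>\lambda\}$, so that $|\hat D|\le2A$. Then
$$|\tilde f-f_l|\le|\hat f-f_l|\mathbf 1_{D\cup\hat D}+\lambda\mathbf 1_D .$$
If $\lambda>0$, the set $\{|\hat f|\ge\lambda\}$ has measure at least $2A$. It thus contains a set of measure $A$ outside $D$, on which $|\hat f-f_l|\ge\lambda$. Hence
$$\|\tilde f-f_l\|_p\le2\sup_{|D'|\le3A}\|(\hat f-f_l)\mathbf 1_{D'}\|_p\lesssim\|E\hat f-f_l\|_p+\|\hat f-E\hat f\|_2 .$$
Also $E\|Z_j(b)\|_2^2\lesssim2^j|b|_2^2$, since $\|K_j(\cdot,y)\|_2^2\lesssim2^j$. This proves (b). For the upper bound in (a), run the construction of Theorem 3.3 with $2^{j/2}|b|_2$ in place of $N_j^+(b)$, and trim.

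The lower bound in (a) is the usual Assouad argument [13]. By convex duality, the minimum at level $j$ in $\varepsilon_0(W)$ equals $v_l$ for some $v$ with $|v|_\infty\le2^{-js}$ and $|Wv|_2\le2^{j/2}$. Take
$$f_k=f^\circ+c\,v_k2^{-j}\sum_y\zeta_y\psi_y,$$
summing over the $2^j$ cells of $f^\circ$. As in (3), for small $c$ these densities belong to $\mathcal B$ and are bounded below on the cells. Changing one sign gives Kullback–Leibler divergence $\lesssim c^22^{-j}|Wv|_2^2\le c^2$. Assouad's lemma and (2) give $R^p\gtrsim2^{j(p-1)}2^j(v_l2^{-j})^p=v_l^p$. ∎

We now express these results in the terms of [1].

**Corollary 3.5. (The best bound in terms of $\kappa$)** Suppose that $\tau\ne2$ or $q\le r$, and put
$$\Psi=\min\Big\{1,\ (\kappa/n)^{\frac{s'}{2s'+1}}+\mathbf 1_{\{\tau<2\}}\big(\kappa^{1/2}n^{1/\tau-1}\big)^{\frac s{s+1-1/p}}\Big\}.$$
Every $W$ of rank $m$ satisfies $R_{\rm lin}(W)\lesssim_m\Psi$. For every even $n$ and every $\kappa>2$, there is a two-component matrix with positive entries and this value of $\kappa$ for which $R_{\rm lin}(W)\asymp\Psi$.

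*Proof:* If $\tau<2$, then $s'=s$, and Definition 2.2 gives
$$n^{1/\tau-1}|b|_1\lesssim|b|_*\lesssim n^{1/\tau-1/2}|b|_2 .$$
Choosing the better of $b=0$ and $b=a_l/n$ at each level shows that
$$\varepsilon(W)\lesssim\sup_{j\ge0}\min\Big\{2^{-js'},\ \kappa^{1/2}\big(2^{j/2}n^{-1/2}+\mathbf 1_{\{\tau<2\}}2^{j(1-1/p)}n^{1/\tau-1}\big)\Big\}\asymp\Psi.\tag{9}$$

Now take $m=2$ and $\omega_l(i)=\frac12+(-1)^i\delta$, with $0<\delta<\frac12$. Then $a_l(i)=1+(-1)^i/(2\delta)$ and $\kappa=1+1/(4\delta^2)$. Subtracting the two coordinates of $W^\top b-e$ gives
$$|W^\top b-e|_1\ge1-2\delta|b|_1 .$$
So every $b$ has either $|W^\top b-e|_1\ge\frac12$ or $|b|_1\gtrsim\kappa^{1/2}$. Since also $|b|_2\ge n^{-1/2}|b|_1$, this reverses the inequality in (9). ∎

In particular, let $\tau<2$ and $\delta=n^{1/\tau-1}$. Then $R_{\rm lin}\asymp1$, while the trimmed estimator has risk $O(n^{-(2/\tau-1)s/(2s+1)})$. For $L_1$ loss on a Hölder ball of order $1/2$, the proportions are $\frac12\pm n^{-1/3}$ and the nonlinear rate is $n^{-1/12}$. For bounded $\kappa$ the extra term in $\Psi$ is $O(n^{-s/(s+1)})$, which explains why it is invisible in the i.i.d. model.

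**Example 3.6. (Minimizing $\langle a_l,a_l\rangle_n$ can destroy consistency)** Let $\tau<2$, $m=2$, $n$ even and $\delta=n^{1/\tau-1}$. Take an even $N\asymp n\delta^2$. Set $\omega_l(i)=\frac12+\delta_i$, where $\delta_i=(-1)^i/4$ for $i\le N$ and $\delta_i=(-1)^i\delta$ otherwise.

Using only the first $N$ observations, Corollary 3.5 gives $R_{\rm lin}\lesssim N^{-s/(2s+1)}\to0$. On the other hand,
$$\frac{a_l(i)}n=\frac1n+\frac{\delta_i}{2\sum_{i'}\delta_{i'}^2}$$
has modulus of order $n^{-1/\tau}$ for $i>N$ and large $n$. Thus $|a_l/n|_*\gtrsim1$.

For the estimator (1), the vector $b$ in the proof of Theorem 3.1 is $\lambda a_l/n$ for some scalar $\lambda$. With $j=0$, (4) and (7) give
$$|\lambda-1|+|\lambda|\,|a_l/n|_*\lesssim R(\hat f_J).$$
Hence $\inf_JR(\hat f_J)\gtrsim1$, although a uniformly consistent linear estimator exists.

**Theorem 3.7. (Supports contained in an interval)** Restrict $\mathcal B$ to densities supported in some interval of length $A$, whose position is unknown and may differ between components.

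(a) For every $W$, $R_{\rm lin}(W)\asymp_m\varepsilon_0(W)$.

(b) Let $p=1$, $m\ge2$ and $n=2(m-1)k$ for an integer $k\ge1$. There is a matrix $W$ with $\kappa=10$ such that
$$R_{\rm lin}(W)\gtrsim(m/n)^{s/(2s+1)},\qquad R_{\rm all}(W)\lesssim n^{-s/(2s+1)}.$$

*Proof:* Steps 1 and 2 of Theorem 3.1 use only densities from the restricted class. In Lemma 3.2 only $O(m2^j)$ of the $x_\nu$ are now nonzero, so the Lorentz term and the restriction on $\tau$ are unnecessary. The construction of Theorem 3.3 then proves (a).

For (b), take $k$ pure observations from each component $\nu\ne l$, with index set $H_\nu$. The other $n/2$ observations give weight $\frac12$ to $f_l$ and weight $1/(2(m-1))$ to each remaining component. Then $a_l$ equals $-2$ on the pure observations and $4$ on the others, so $\kappa=10$. Theorem 3.4(b) gives the bound on $R_{\rm all}$.

Choose $j$ with $2^j\le k^{1/(2s+1)}<2^{j+1}$. Given a linear estimator, form $b$ as in Theorem 3.1. If $|W^\top b-e|_1\ge\frac12$, then (4) gives $R\gtrsim2^{-js}$.

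Otherwise, pair $W^\top b-e$ with the vector equal to $1$ at $l$ and to $-1$ elsewhere. This shows that $\sum_\nu|b_{H_\nu}|_1\ge\frac12$. Assign distinct, uniformly random copies to the components $\nu\ne l$. Apply (5) with $H=H_\nu$ in the cells of the copy assigned to $\nu$. By (2), averaging and Lemma 2.4,
$$R\gtrsim\sum_{\nu\ne l}2^jS(b_{H_\nu},c2^{-j})\gtrsim(2^j/k)^{1/2}\sum_{\nu\ne l}|b_{H_\nu}|_1\gtrsim(2^j/k)^{1/2}.$$
In both cases $R\gtrsim k^{-s/(2s+1)}$. ∎

**Remark 3.8.** We have not determined the exact order on $\mathcal B$ when $\tau=2$ and $q>r$, nor the best dependence on $m$ in Theorem 3.3.

## REFERENCES

[1] The source paper, on a wavelet linear estimator for a component of a finite mixture over $B^s_{r,q}(A,L)$. Atlantis Press, Paris, 2013.

[2] R. E. Maiboroda, "Estimates for distributions of components of mixtures with varying concentrations," Ukrainian Math. J., vol. 48, pp. 618–622, 1996.

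[3] D. Pokhyl'ko, "Wavelet estimators of a density constructed from observations of a mixture," Theory Probab. Math. Statist., no. 70, pp. 135–145, 2005.

[4] B. L. S. Prakasa Rao, "Wavelet linear estimation for derivatives of a density from observations of mixtures with varying mixing proportions," Indian J. Pure Appl. Math., vol. 41, pp. 275–291, 2010.

[5] F. Autin and C. Pouet, "Tests on components of density mixtures," arXiv:0912.0786, 2009.

[6] J. Fan, Z. T. Ke and Z. Shi, "Optimal demixing of nonparametric densities," arXiv:2603.27457, 2026.

[7] D. Donoho, I. Johnstone, G. Kerkyacharian and D. Picard, "Density estimation by wavelet thresholding," Ann. Statist., vol. 24, pp. 508–539, 1996.

[8] A. Juditsky and S. Lambert-Lacroix, "On minimax density estimation on $\mathbb R$," Bernoulli, vol. 10, pp. 187–220, 2004.

[9] A. Goldenshluger and O. Lepski, "On adaptive minimax density estimation on $\mathbb R^d$," Probab. Theory Related Fields, vol. 159, pp. 479–543, 2014.

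[10] W. Härdle, G. Kerkyacharian, D. Picard and A. Tsybakov, Wavelets, Approximation, and Statistical Applications. Springer, 1998.

[11] W. B. Johnson and G. Schechtman, "Sums of independent random variables in rearrangement invariant function spaces," Ann. Probab., vol. 17, pp. 789–808, 1989.

[12] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," Ann. Math. Statist., vol. 36, pp. 299–303, 1965.

[13] A. B. Tsybakov, Introduction to Nonparametric Estimation. Springer, 2009.
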